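# The Effective Penalty of a ReLU Network Is Super-Quadratic Near Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adaptive tangent feature model of LeJeune and Alemohammad, feature learning can only lower the cost of fitting data, and the effective penalty is always sub-quadratic. We ask whether the same holds for the problem that their model relaxes: finding the interpolating network closest to initialization. For wide ReLU networks of any depth, we show that it fails on every set of non-parallel inputs. For small labels, the optimal cost is the squared tangent kernel norm *plus* an explicit cubic term. To second order, every optimal network predicts like kernel regression with a *negative* ridge. Both results concern global minimizers and hold uniformly in the width, so they persist in the infinite-width feature learning regime. For larger labels, the network can be more expensive than its own linearization by an arbitrarily large factor before it eventually becomes cheaper.

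## 1 Introduction

The neural tangent kernel (NTK) describes a network as a linear model whose features are its gradients at initialization [2, 3]. The gradients of an actual network move with its parameters. This is usually regarded as an advantage, since a network that can reshape its features appears to have more options than one that cannot.

LeJeune and Alemohammad [1] turn this view into a tractable model. They start from the interpolating network with the least $\ell_2$ deviation from initialization, and relax the problem by making the change in its average tangent features a free, penalized variable. Whatever spectral penalty is chosen, the resulting effective penalty is quadratic near zero and sub-quadratic beyond. In particular, the parameters never travel farther than they would with frozen features.

A network, however, does not have the option of keeping its features frozen. This suggests a question about the problem before relaxation:

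*Is the effective penalty of an actual network sub-quadratic? Can the network always reach the labels as cheaply as its own linearization?*

We answer both parts in the negative, and we quantify the failure.

- We compute the effective penalty of a wide ReLU network of any depth to third order. The cubic term has a closed form and is strictly positive (Theorem 1).
- We compute the predictions of every global minimizer to second order. The first effect of feature learning is to subtract a label-dependent diagonal matrix from the kernel matrix (Theorem 2).
- We show that the excess cost can be an arbitrarily large factor, that the tails are nevertheless sub-quadratic, and that a zero initial readout removes the excess (Proposition 3).

The depth and the inputs are fixed throughout, and our constants depend on them. We study an optimization problem and do not describe the path taken by gradient descent.

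**Related work.** Uniform linearization bounds for deep ReLU networks [5, 6] show that for labels of size $\varepsilon$, the cost matches its linearized value to relative error $\varepsilon^{1/3}$, up to logarithms. They do not determine the sign of the difference. We show that its true relative order is $\varepsilon$ and find the constant.

Expansions of training dynamics in the inverse width [7, 8, 9] or in the strength of feature learning [10] start at relative order $\varepsilon^2$ in our notation. They rely on Taylor expansion, and Roberts, Yaida and Hanin [9] point out that their solution breaks down for ReLU. Geiger et al. [11] observe that the ReLU kernel changes with a different exponent from a smooth one. Williams et al. [12] show that the knots of shallow univariate networks can be attracted to data points, which is the closest precedent for our mechanism.

The cost of interpolation is well studied when measured from the origin [13]. Measured from initialization, it has been analyzed for diagonal linear networks [14] and contrasted with the bias of gradient flow [15]. Our proofs borrow Gaussian conditioning [16], the covering argument for restricted isometries [17], and the counting of changed activation signs [5].

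Complete proofs are given in Appendix A.

## 2 The effective penalty of a network

We first place a network, its linearization and its relaxation on a common footing.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or of a displacement of all parameters, and for the operator norm of a matrix. The entrywise product is $\odot$. Constants $C$, including those hidden in $O(\cdot)$, depend only on the depth, the activation and the inputs. Given a label scale $\varepsilon$, we write $\tilde O(a)$ for a quantity of norm at most $Ca\log^C(1/\varepsilon)$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of the width, uniformly in $\varepsilon$.

### 2.1 Three costs of interpolation

Consider training data $(x_i,y_i)_{i\le N}$ and initial parameters $\theta_0$. Let $r_i=y_i-f_{\theta_0}(x_i)$ be the residuals, $J_0$ the matrix of initial tangent features, and $K_0=J_0J_0^\top$. The **effective penalty of the network** and that of its linearization are

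$$R(r)=\min\big\{\|\Delta\|^2: f_{\theta_0+\Delta}(x_i)-f_{\theta_0}(x_i)=r_i\ \ \forall\, i\le N\big\},\qquad R_0(r)=r^\top K_0^{-1}r .$$

For a regularizer $\Omega\ge0$ with $\Omega(I)=0$, the relaxation of [1] has value

$$R_\Omega(r)=\inf\big\{\Omega(M)+\|\Delta\|^2: J_0M\Delta=r\big\}.$$

Choosing $M=I$ gives $R_\Omega\le R_0$. Also, $t^2\mapsto R_\Omega(tr)$ is concave, being an infimum of affine functions. We call a cost with these two properties **sub-quadratic**. They hold for every $\Omega$ and every structure imposed on $M$, so testing them on $R$ tests all versions of the relaxation at once.

### 2.2 Wide ReLU networks

**Model 1.** *The network and data are as follows.*

1. *The network $f_\theta(x)=W_{L+1}\,\sigma(W_L\cdots\sigma(W_1x))$ has $L\ge1$ hidden layers of width $m$ and a scalar output.*
2. *The activation is $\sigma(t)=\mu t+\nu|t|$ with $\mu^2+\nu^2=1$ and $\nu>0$. The normalized ReLU has $\mu=\nu=2^{-1/2}$.*
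3. *All initial weights are independent $\mathcal N(0,1/m)$.*
4. *The inputs $x_1,\dots,x_n$ are fixed unit vectors, no two of them parallel. The first $N$ are training inputs and the rest are test inputs.*

Since $\sigma$ is homogeneous, this is the maximal update parameterization [4], in which residuals of constant size produce feature learning at infinite width. The NTK scaling corresponds to residuals of size $m^{-1/2}$. Our results cover both scalings and everything between them. They involve a single constant,

$$\gamma=\frac{\nu^3}{\pi}\sum_{\ell=1}^L\ell^2=\frac{\nu^3L(L+1)(2L+1)}{6\pi}.$$

## 3 The cost of feature learning

### 3.1 A cubic law

**Theorem 1.** *Under Model 1 there is $\varepsilon_0>0$, independent of $m$, with the following property. Let $m^{-1/2}\le\varepsilon\le\varepsilon_0$. Then w.o.p., simultaneously for all $\|r\|\le\varepsilon$,*

$$R(r)=r^\top K_0^{-1}r+\frac{2\gamma}{3}\sum_{i=1}^N|\alpha_i|^3+\tilde O(\varepsilon^{7/2}),\qquad \alpha=K_0^{-1}r .$$

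*In particular, $R(r)\ge(1+\varepsilon/C)\,R_0(r)$ whenever $\varepsilon/2\le\|r\|\le\varepsilon$.*

*Proof sketch.* The linearized solution moves each preactivation by a relative amount $\varepsilon$, so only a fraction of order $\varepsilon$ come near the kink. The gradients of so few preactivations are nearly orthogonal, even across layers. The problem therefore splits into one scalar problem for each of them.

In half of these problems the fit improves as the preactivation moves away from the kink, which is always possible. In the other half it improves as the preactivation moves toward the kink, and the improvement stops on arrival. The linearization does not see this obstruction. Summing the shortfalls gives the cubic term, and all other third-order terms cancel by symmetry. ∎

Both sub-quadratic properties thus fail: $R$ exceeds $R_0$, and $R(tr)/t^2$ increases between the scales $\varepsilon/2$ and $\varepsilon$. No choice of $\Omega$ makes $R_\Omega$ agree with $R$. For a small constant $\varepsilon$, the relative gap does not vanish as $m\to\infty$. Since $R$ is a global minimum, every training algorithm that interpolates must travel farther than the tangent kernel predicts.

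The cubic term is also unexpectedly simple. In the dual variables $\alpha$, it has no interactions between training points and does not depend on the geometry of the inputs.

### 3.2 The learned predictor

The extra cost changes the predictions. Let $k_0(x)\in\mathbb R^N$ contain the initial tangent kernel values between $x$ and the training inputs.

**Theorem 2.** *In the setting of Theorem 1, w.o.p. the following holds for all $\|r\|\le\varepsilon$. Every minimizer $\Delta$ defining $R(r)$ satisfies, at every test input $x$,*

$$f_{\theta_0+\Delta}(x)-f_{\theta_0}(x)=k_0(x)^\top\big(K_0-\gamma\,\mathrm{diag}(|\alpha_1|,\dots,|\alpha_N|)\big)^{-1}r+\tilde O(\varepsilon^{9/4}).$$

The correction to tangent kernel regression has order $\varepsilon^2$. Away from the training inputs, the network behaves as though it had fitted the residuals $r_i+\gamma\alpha_i|\alpha_i|$. It therefore exaggerates the points with large dual variables, which are those the kernel finds hardest to fit.

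### 3.3 Larger residuals and the role of the readout

**Proposition 3.** *Under Model 1, the following hold w.o.p.*

1. *Suppose $N=2$ and the training inputs meet at an angle $\varphi\in(0,\pi/2]$. Then some $r$ has $R(r)\ge R_0(r)/(C\varphi)$, where $C$ depends only on $L$ and $\sigma$.*
2. *$R(r)\le C\|r\|^{2/(L+1)}$ for all $\|r\|\ge1$.*
3. *If $W_{L+1}$ is instead initialized at zero, then $R$ is sub-quadratic.*

Along any ray of residuals, the ratio $R/R_0$ therefore rises above one and later falls to zero. Its peak can be arbitrarily high. The first part rests on the observation of Bietti and Mairal [18] that the ReLU tangent feature map is not Lipschitz, although the network is.

## 4 Discussion

The sub-quadratic tails predicted in [1] do occur in actual networks. What the relaxation misses is an earlier regime in which changing features are a cost.

**What the relaxation leaves out.** In the relaxation, the features can stay fixed for free. In a network, moving a hidden weight forces some activation signs to change. With a zero readout, the initial tangent features involve only the last layer, which can move without disturbing them. This explains the last part of Proposition 3.

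**Dependence on depth.** Layer $\ell$ contributes in proportion to $\ell^2$, because $\ell$ weight matrices push each of its preactivations. For one training point, $K_0\to L+1$, and the relative excess cost is $\frac{\nu^3L(2L+1)}{9\pi(L+1)}|r|$ to first order. Its coefficient grows linearly with depth.

**Open questions.** We have not determined how $\varepsilon_0$ depends on $N$ and $L$, or whether our error exponents are optimal. Theorem 2 describes the predictor, and it remains to compute the kernel of the path-averaged features of [1] to the same order.

## References

[1] D. LeJeune, S. Alemohammad. An adaptive tangent feature perspective of neural networks. CPAL, 2024. arXiv:2308.15478.

[2] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.

[3] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

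[4] G. Yang, E. Hu. Tensor programs IV: Feature learning in infinite-width neural networks. ICML, 2021.

[5] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.

[6] Y. Cao, Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. NeurIPS, 2019.

[7] E. Dyer, G. Gur-Ari. Asymptotics of wide networks from Feynman diagrams. ICLR, 2020.

[8] J. Huang, H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. ICML, 2020.

[9] D. Roberts, S. Yaida, B. Hanin. *The Principles of Deep Learning Theory.* Cambridge University Press, 2022.

[10] B. Bordelon, C. Pehlevan. Self-consistent dynamical field theory of kernel evolution in wide neural networks. NeurIPS, 2022.

[11] M. Geiger, S. Spigler, A. Jacot, M. Wyart. Disentangling feature and lazy training in deep neural networks. arXiv:1906.08034.

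[12] F. Williams et al. Gradient dynamics of shallow univariate ReLU networks. NeurIPS, 2019.

[13] G. Ongie, R. Parhi. Representation costs in data science: Foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954.

[14] B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.

[15] G. Whittle et al. Canonical regularisation of wide feature-learning neural networks. arXiv:2605.18180.

[16] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

[17] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.

[18] A. Bietti, J. Mairal. On the inductive bias of neural tangent kernels. NeurIPS, 2019.

[19] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.

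[20] F. Clarke. *Optimization and Nonsmooth Analysis.* Wiley, 1983.

## A Technical details

Besides standard concentration inequalities, we use two published results.

- **Gaussian Poincaré inequality in $L^p$** [19]. If $Z$ has independent $\mathcal N(0,1/m)$ entries and $Y(Z)$ is locally Lipschitz, then $\|Y-\mathbb EY\|_{L^p}\le C\sqrt{p/m}\,\|\nabla Y\|_{L^p}$ for $p\ge2$.
- **Multiplier rule** [20, Theorems 6.1.1 and 2.5.1]. At a minimizer of $\|\Delta\|^2$ subject to locally Lipschitz constraints $f_i(\Delta)=y_i$, there are scalars $a_0,\dots,a_N$, not all zero, with $a_0\Delta\in\sum_ia_i\partial f_i(\Delta)$. Here $\partial f_i$ is the convex hull of limits of gradients, taken outside any prescribed null set.

We take $\varepsilon_0$ sufficiently small. Put $\beta=m^{-1/2}\log m$. Since $\varepsilon\ge m^{-1/2}$, we have $\beta\log^km=\tilde O(\varepsilon)$ for each fixed $k$.

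### A.1 An exact expansion

The following quantities are evaluated at $\theta_0$. Let $z_i^0=x_i$, $h_i^\ell=W_\ell z_i^{\ell-1}$ and $z_i^\ell=\sigma(h_i^\ell)$. Let $G_i^\ell=\mathrm{diag}\,\sigma'(h_i^\ell)$, whose diagonal entries we call *gates*. Let $P_\ell$ be the orthogonal projection onto the span of $z_1^\ell,\dots,z_n^\ell$. For $k<\ell$, set

$$T_i^{\ell,k}=W_\ell G_i^{\ell-1}W_{\ell-1}\cdots G_i^{k+1}W_{k+1},\qquad b_i^k=(T_i^{L+1,k})^\top,\qquad \delta_i^k=G_i^kb_i^k,\qquad\delta_i^{L+1}=1 .$$

A *site* is a triple $s=(i,\ell,j)$ consisting of an input $i\le n$ and a hidden neuron $(\ell,j)$. We write $\kappa_s=\ell$. Stacking over sites gives vectors $h,b$, a diagonal matrix $G$, and a matrix $T$ with blocks $T_i^{\ell,k}$ and zeros elsewhere. Subscripts by sets of sites denote subvectors and submatrices.

Let $H$ and $J$ be the Jacobians with respect to $\theta$ of $h$ and of the $n$ outputs. Put $\Theta=HH^\top$ and $D=HJ^\top$. Let $B$ be the matrix whose $i$-th column equals $b$ on the sites of input $i$ and vanishes elsewhere. The blocks of $\Theta$ within one layer satisfy

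$$\Theta_{ik}^\ell=\langle z_i^{\ell-1},z_k^{\ell-1}\rangle I+W_\ell\,G_i^{\ell-1}\Theta_{ik}^{\ell-1}G_k^{\ell-1}\,W_\ell^\top, \tag{1}$$

with no second term when $\ell=1$. The $(i,\ell)$ block of the column $D_{:k}$ is $\Theta_{ik}^\ell G_k^\ell b_k^\ell$.

The error made by linearizing the activation is

$$\rho(h,u)=\sigma(h+u)-\sigma(h)-\sigma'(h)u=\nu\big(|h+u|-\mathrm{sgn}(h)(h+u)\big).$$

It is $2$-Lipschitz in $u$ and vanishes when $|u|\le|h|$.

For a displacement $\Delta=(\Delta_\ell)_\ell$, let $u$ be the change in $h$ and let $\rho=\rho(h,u)$ entrywise. The activations change by $v=Gu+\rho$. The vector $\rho$ is supported on

$$F=\{s:|u_s|\ge|h_s|\}.$$

We have $u_i^\ell=\Delta_\ell z_i^{\ell-1}+W_\ell v_i^{\ell-1}+\Delta_\ell v_i^{\ell-1}$, with $v^0_i=0$. Unrolling this recursion gives the exact identities

$$u=H\Delta+T\rho+q(\Delta,v),\qquad f_{\theta_0+\Delta}-f_{\theta_0}=J\Delta+B^\top\rho+Q(\Delta,v). \tag{2}$$

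The bilinear maps $q$ and $Q$ collect the propagated terms $\Delta_\ell v_i^{\ell-1}$. In particular, $Q_i(\Delta,v)=\sum_{\ell=2}^{L+1}(\delta_i^\ell)^\top\Delta_\ell v_i^{\ell-1}$.

### A.2 Properties of the initialization

Let $\Sigma^0$ be the Gram matrix of the inputs. For $Z\sim\mathcal N(0,\Sigma^{\ell-1})$, define $\Sigma^\ell=\mathbb E\,\sigma(Z)\sigma(Z)^\top$ and $\dot\Sigma^\ell=\mathbb E\,\sigma'(Z)\sigma'(Z)^\top$. Both have unit diagonal.

Both are also positive definite. By induction, we may write the $Z_i$ as pairwise non-parallel linear forms in a standard Gaussian vector. Then $\sigma(Z_i)$ has a kink, and $\sigma'(Z_i)$ a jump, on a hyperplane shared with no other index. Hence each family is linearly independent. Positive definiteness of $\Sigma^\ell$ continues the induction.

Define

$$\Pi^{L+1}=\mathbf 1\mathbf 1^\top,\quad \Pi^\ell=\dot\Sigma^\ell\odot\Pi^{\ell+1},\qquad \vartheta^1=\Sigma^0,\quad\vartheta^{\ell+1}=\Sigma^\ell+\dot\Sigma^\ell\odot\vartheta^\ell .$$

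Then $\Pi^\ell_{ii}=1$ and $\vartheta_{ii}^\ell=\ell$. By the Schur product theorem, $\Pi^\ell$ is positive definite for $\ell\le L$. Let $\Theta^\circ$ have entry $\vartheta_{ik}^\ell$ between the sites $(i,\ell,j)$ and $(k,\ell,j)$, and entry zero between sites of different neurons.

**Lemma 4.** *The following hold w.o.p.*

*(a) Every $\|W_\ell\|\le3$, so $H,J,T,B,D,q,Q$ have norm $O(1)$. The Gram matrices of $(z_i^\ell)_i$ and $(\delta_i^\ell)_i$ are $\Sigma^\ell+O(\beta)$ and $\Pi^\ell+O(\beta)$.*

*(b) For each $\ell\le L$, we have $\|b_k^\ell-\tilde b_k\|=O(\beta)$ for all $k$. Here the matrix $[\tilde b_1,\dots,\tilde b_n]$, defined on an extended probability space, is independent of $W_1,\dots,W_\ell$ and has independent $\mathcal N(0,\Pi^{\ell+1}/m)$ rows.*

*(c) For all $1\le p\le m$ and all sets $A,A'$ of at most $p$ sites,*

$$\|(\Theta-\Theta^\circ)_{A,A'}\|+\|T_{A,A'}\|+\|B_A\|+\|D_A\|\le C\sqrt{p/m}\,\log(2m/p).$$

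*(d) $\|Q(J^\top\alpha,GD\alpha')\|\le C\beta\|\alpha\|\|\alpha'\|$ for all $\alpha,\alpha'\in\mathbb R^n$.*

*(e) For all $t\ge m^{-1/2}$, at most $Cmt$ sites have $|h_s|\le t/\sqrt m$, and at most $Cmt^2+C\log^2m$ neurons have two such sites.*

*Proof.* The bound on $W_\ell$ is standard. Given the lower layers, the rows of $[h_1^\ell,\dots,h_n^\ell]$ are independent centered Gaussians. Their covariance is $1/m$ times the Gram matrix of $(z_i^{\ell-1})_i$. Bivariate Gaussian expectations are smooth functions of a nondegenerate covariance. Bernstein's inequality and induction therefore give the claim for $z^\ell$, as well as

$$m^{-1}\mathrm{tr}(G_i^\ell G_k^\ell)=\dot\Sigma_{ik}^\ell+O(\beta). \tag{3}$$

After scaling by $\sqrt m$, these rows have bounded one- and two-dimensional marginal densities. Chernoff's bound at dyadic values of $t$ gives (e).

We prove (b) and the claim for $\delta^\ell$ by downward induction. For $\ell=L$, take $\tilde b_k=W_{L+1}^\top$. For $\ell<L$, let $W'$ be an independent copy of $W_{\ell+1}$ and put $\tilde W=W_{\ell+1}(I-P_\ell)+W'P_\ell$. This Gaussian matrix is independent of $W_{\ell+1}P_\ell$ and the other layers, which together determine all $\delta_k^{\ell+1}$. We have

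$$b_k^\ell-\tilde W^\top\delta_k^{\ell+1}=P_\ell b_k^\ell-P_\ell W'^\top\delta_k^{\ell+1}=O(\beta),$$

because each term is a bounded linear image, of rank at most $n$, of an independent Gaussian ($W_{L+1}$ or $W'$).

Let $\hat\Pi$ be the Gram matrix of $(\delta_k^{\ell+1})_k$. We can write $\tilde W^\top[\delta_1^{\ell+1},\dots,\delta_n^{\ell+1}]=Z\hat\Pi^{1/2}$, where $Z$ has independent $\mathcal N(0,1/m)$ entries and is independent of $W_1,\dots,W_\ell$. The matrix square root is Lipschitz near a positive definite matrix, so $Z(\Pi^{\ell+1})^{1/2}$ satisfies (b). Applying Bernstein's inequality to $\langle G_i^\ell\tilde b_i,G_k^\ell\tilde b_k\rangle$ and using (3) gives the claim for $\delta^\ell$.

For (c), it suffices to treat each block. Consider a block of $T$, $B$ or $D$, or a block of $\Theta$ between different layers. Up to transposition it has the form $W_\ell X$, where $X$ is bounded and determined by lower layers. By (1), the remaining blocks involve $W_\ell XW_\ell^\top$ for such an $X$. For fixed unit vectors $a,a'$, the Gaussian tail bound and the Hanson–Wright inequality show that

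$$a^\top W_\ell Xa'\qquad\text{and}\qquad a^\top\big(W_\ell XW_\ell^\top-m^{-1}\mathrm{tr}(X)I\big)a'$$

exceed $t$ in absolute value with probability at most $2e^{-m\min(t,t^2)/C}$.

The choices of supports and $1/4$-nets number at most $e^{Cp\log(2m/p)}$. Take $t$ to be a large multiple of $\sqrt{p/m}\log(2m/p)$. The union bound then fails with probability at most $Ce^{-p\log^2(2m/p)}$, which is superpolynomially small uniformly in $p$. To identify the centering, use (3) and the case $p=1$ for the blocks of layer $\ell-1$. These give $m^{-1}\mathrm{tr}X=\dot\Sigma^{\ell-1}_{ik}\vartheta^{\ell-1}_{ik}+O(\beta)$, and (c) follows by induction on $\ell$.

For (d), note that

$$Q_i(J_k^\top,v)=\sum_{\ell=2}^{L+1}\langle\delta_i^\ell,\delta_k^\ell\rangle\langle z_k^{\ell-1},v_i^{\ell-1}\rangle .$$

When $v=GD_{:k'}$, the last factor is the inner product of $W_{L+1}$ with a bounded independent vector, so it is $O(\beta)$. ∎

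Call a set of sites *thin* if it has size $m\tilde O(\varepsilon)$, and *negligible* if it has size $m\tilde O(\varepsilon^2)$. The norms in (c) are $\tilde O(\varepsilon^{1/2})$ on thin sets and $\tilde O(\varepsilon)$ on negligible sets.

For a large constant $C_0$, put

$$\lambda=C_0m^{-1/2}\log(1/\varepsilon),\qquad\tau=\varepsilon\lambda\log(1/\varepsilon).$$

Call a neuron *exceptional* if one of its sites has $|b_s|+\|D_s\|>\lambda$, or if two of its sites have $|h_s|\le\tau$. By (c) with $p=\lceil\varepsilon^2m\rceil$ and by (e), the sites of exceptional neurons form a negligible set. Let

$$S=\{s:\ |h_s|\le\tau\text{ and the neuron of }s\text{ is not exceptional}\}.$$

This set is thin and has at most one site per neuron, so $\Theta^\circ_{S,S}=\mathrm{diag}(\kappa_s)$.

For $\alpha\in\mathbb R^n$ with $\|\alpha\|=O(\varepsilon)$, we always write $c=B\alpha$ and $d=D\alpha$. If $a\ge\varepsilon^{3/2}$ and $\|e\|=\tilde O(a)$, then

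$$\#\{s:|h_s|\le C(|c_s|+|d_s|+|e_s|)\}=m\,\tilde O(a^{2/3}). \tag{4}$$

To see this, discard the exceptional neurons and the $m\tilde O(a^{2/3})$ sites with $|e_s|>a^{2/3}/\sqrt m$. The remaining sites in (4) have $\sqrt m|h_s|=\tilde O(a^{2/3})$, and (e) counts them.

### A.3 The scalar problems

**Lemma 5.** *For scalars $h\neq0$, $c$, $d$ and $1\le\kappa\le L$, put $\bar d=d-\kappa\nu c\,\mathrm{sgn}(h)$ and $c_-=\max(-c,0)$. Then*

$$\max_u\Big\{c\rho(h,u)-\frac{(u-d)^2}{2\kappa}\Big\}=\Gamma_\kappa(h,c,\bar d):=c\rho(h,\bar d)-\frac{(\kappa\nu c_--|h+\bar d|)_+^2}{2\kappa},$$

*and a maximizer has $|u-d|\le2\kappa|c|$. For fixed $\zeta=(c,\bar d)$,*

$$\int_{\mathbb R}\Gamma_\kappa(h,\zeta)\,dh=\nu c\bar d^{\,2}-\tfrac13\kappa^2\nu^3c_-^3 . \tag{5}$$

*Moreover, $\Gamma_\kappa(h,\zeta)=0$ when $|h|\ge(L+1)\|\zeta\|$, and*

$$|\Gamma_\kappa(h,\zeta)-\Gamma_\kappa(h,\zeta')|\le C(\|\zeta\|+\|\zeta'\|)\|\zeta-\zeta'\|. \tag{6}$$

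*Proof.* Put $a=\nu c$, $p=h+\bar d$ and $u=\bar d+t$. The objective becomes

$$a|p+t|-\frac{t^2}{2\kappa}-a\,\mathrm{sgn}(h)p-\frac{\kappa a^2}2 .$$

The first two terms have maximum $a|p|+\kappa a^2/2$, attained with $|t|=\kappa|a|$, unless $a<0$ and $|p|<\kappa|a|$. In that case the maximum is attained at $t=-p$ and is smaller by $(\kappa|a|-|p|)^2/(2\kappa)$. This proves the formula and the bound on the maximizer. The other claims follow directly from the formula. ∎

This maximization is a Hopf–Lax formula, and the last term of (5) is an instance of the classical cubic energy loss at a shock of Burgers' equation. We now sum the scalar problems over $S$. Define

$$V(\alpha)=\sum_{s\in S}\max_u\Big\{c_s\rho(h_s,u)-\frac{(u-d_s)^2}{2\kappa_s}\Big\}.$$

**Lemma 6.** *For any fixed $C_1$, w.o.p. we have $V(\alpha)=-\frac\gamma3\sum_{i=1}^n|\alpha_i|^3+\tilde O(\varepsilon^{7/2})$ uniformly over $\|\alpha\|\le C_1\varepsilon$.*

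*Proof.* By (6), $V$ is $O(\varepsilon)$-Lipschitz on this ball. An $\varepsilon^3$-net has size polynomial in $m$, so it suffices to treat a fixed $\alpha$.

We may also sum over all sites. Terms outside $S$ vanish on non-exceptional neurons, and exceptional neurons contribute at most $C\sum(c_s^2+d_s^2)=\tilde O(\varepsilon^4)$.

Fix $i$ and $\ell$, and drop the superscript $\ell$. Write $h_j$ and $\zeta_j=(c_j,\bar d_j)$ for the quantities at the site $(i,\ell,j)$, and put $g_{kj}=[G_k]_{jj}$. We will show that

$$\sum_{j=1}^m\Gamma_\ell(h_j,\zeta_j)=-\frac{\ell^2\nu^3}{3\pi}|\alpha_i|^3+\tilde O(\varepsilon^{7/2}).$$

Summing over $i$ and $\ell$ then proves the lemma.

*Step 1: a Gaussian approximation.* Let $\mathcal F$ be generated by $W_1,\dots,W_{\ell-1}$ and $W_\ell(I-P_{\ell-1})$. Given $\mathcal F$, the rows of $[h_1^\ell,\dots,h_n^\ell]$ remain independent, with the Gaussian law described in the proof of Lemma 4.

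Replace $W_\ell$ by $W_\ell(I-P_{\ell-1})$ in (1), and let $U_k$ be the off-diagonal part of the result. The replacement is a bounded perturbation of rank at most $2n$. The Hanson–Wright argument of Lemma 4(c) applies to the new matrix as well. Hence $U_k$ is $\mathcal F$-measurable, has norm $O(1)$ and entries $O(\beta)$, and

$$\|\Theta_{ik}-\vartheta_{ik}I-U_k\|_{\mathrm{Fro}}=O(\log m).$$

The $(i,\ell)$ block of $d$ is $\sum_k\alpha_k\Theta_{ik}G_kb_k$. Using Lemma 4(b), define $\tilde\zeta_j=(\tilde c_j,\tilde d_j)$ by

$$\tilde c_j=\alpha_i\tilde b_{ij},\qquad \tilde d_j=\ell\mu\,\tilde c_j+\sum_{k\ne i}\alpha_k\vartheta_{ik}g_{kj}\tilde b_{kj}+\sum_k\alpha_k[U_kG_k\tilde b_k]_j . \tag{7}$$

Here $\tilde d_j$ approximates $\bar d_j$. The sign of $h_j$ has cancelled because $\vartheta_{ii}g_{ij}-\ell\nu\,\mathrm{sgn}(h_j)=\ell\mu$.

Since $\tilde b$ is independent of $W_1,\dots,W_\ell$, the Frobenius bound and Lemma 4(b) give $\|\zeta-\tilde\zeta\|=O(\varepsilon\beta\log m)=\tilde O(\varepsilon^2)$ w.o.p. By (4), the set

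$$A=\{j:|h_j|\le2(L+1)\max(\|\zeta_j\|,\|\tilde\zeta_j\|)\}$$

is thin, so $\|\zeta_A\|+\|\tilde\zeta_A\|=\tilde O(\varepsilon^{3/2})$. By (6), our sum differs by $\tilde O(\varepsilon^{7/2})$ from

$$Y=\sum_j\Gamma_\ell(h_j,\tilde\zeta_j).$$

*Step 2: averaging over $\tilde b$.* Condition on $W_1,\dots,W_\ell$. Then $\tilde\zeta$ is a linear function, of norm $O(\varepsilon)$, of a vector $Z$ with independent $\mathcal N(0,1/m)$ entries. By Lemma 5,

$$\|\nabla_ZY\|\le C\varepsilon\Psi,\qquad \Psi^2=\sum_j\big(2(L+1)\|\tilde\zeta_j\|-|h_j|\big)_+^2 .$$

Step 1 gives $\Psi=\tilde O(\varepsilon^{3/2})$ w.o.p., so w.o.p. its conditional median obeys the same bound. Since $\Psi$ is $O(\varepsilon)$-Lipschitz in $Z$, Gaussian concentration gives $\|\Psi\|_{L^p}=\tilde O(\varepsilon^{3/2})$ for $p=\log^2m$. The Poincaré and Markov inequalities now give, w.o.p.,

$$Y-\mathbb E_ZY=\beta\,\tilde O(\varepsilon^{5/2})=\tilde O(\varepsilon^{7/2}).$$

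*Step 3: removing the dependence between rows.* Under the same conditioning, the last term of (7) is a centered Gaussian independent of row $j$ of $\tilde b$. Its variance is $\varsigma_j^2/m$, where

$$\varsigma_j^2=\sum_{j'}\sum_{k,k'}\alpha_k\alpha_{k'}\Pi^{\ell+1}_{kk'}[U_k]_{jj'}[U_{k'}]_{jj'}\,g_{kj'}g_{k'j'}=O(\varepsilon^2).$$

Given $\mathcal F$, this is a sum over $j'$ of independent terms of size $O(\varepsilon^2\beta^2)$. By Hoeffding's inequality it is within $\tilde O(\varepsilon^3)$ of $\bar\varsigma_j^2=\mathbb E[\varsigma_j^2\mid\mathcal F]$, w.o.p. Thus $|\varsigma_j-\bar\varsigma_j|=\tilde O(\varepsilon^{3/2})$.

By Lemma 5 and Cauchy–Schwarz, replacing $\varsigma_j$ with $\bar\varsigma_j$ changes the $j$-th term of $\mathbb E_ZY$ by at most

$$m^{-1}\tilde O(\varepsilon^{5/2})\exp\big(-mh_j^2/(C\varepsilon^2)\big).$$

The exponentials sum to $O(m\varepsilon)$ by Lemma 4(e). Since $\Gamma_\ell$ is homogeneous of degree two, we obtain

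$$\mathbb E_ZY=\frac1m\sum_j\psi_j\big(\sqrt m\,h_j,(g_{kj})_{k\ne i}\big)+\tilde O(\varepsilon^{7/2}),\qquad\psi_j(t,g)=\mathbb E\,\Gamma_\ell(t,c^*,d^*). \tag{8}$$

Here $(c^*,d^*)$ is a centered Gaussian pair with $c^*\sim\mathcal N(0,\alpha_i^2)$ and $\mathrm{Var}(d^*)=O(\varepsilon^2)$. Its law depends on $\mathcal F$, $j$ and $g$, but not on $t$. Symmetry gives $\mathbb E[c^*(d^*)^2]=0$. Hence Lemma 5 gives, for every $g$,

$$\int\psi_j(t,g)\,dt=-\frac{\ell^2\nu^3}3\sqrt{\frac2\pi}\,|\alpha_i|^3,\qquad|\psi_j(t,g)|\le C\varepsilon^2e^{-t^2/(C\varepsilon^2)}. \tag{9}$$

*Step 4: averaging over rows.* Given $\mathcal F$, the terms $\psi_j$ in (8) are independent, with size $O(\varepsilon^2)$ and variance $O(\varepsilon^5)$. By Bernstein's inequality, their average is w.o.p. within $O(\beta\varepsilon^{5/2}+\beta^2\varepsilon^2)=\tilde O(\varepsilon^{7/2})$ of its mean.

The variable $t=\sqrt m\,h_j$ has density $(2\pi)^{-1/2}+O(\beta+t^2)$. For $k\ne i$, write $\sqrt m\,[h_k^\ell]_j=a_kt+\xi_k$, with $\xi$ independent of $t$. Then $a_k=O(1)$ and $\mathrm{Var}(\xi_k)\ge1/C$. Given $t$, the gates $g_{kj}$ therefore equal $\sigma'(\xi_k)$ except with probability $O(|t|)$. By (9), the mean of $\psi_j$ is $-\frac{\ell^2\nu^3}{3\pi}|\alpha_i|^3+\tilde O(\varepsilon^4)$, as required. ∎

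### A.4 Reduction to the scalar problems

From here on the argument is deterministic on the events of Lemmas 4 and 6. The matrix $K_0$ dominates the Gram matrix of $(z_i^L)_{i\le N}$, so its eigenvalues lie in $[1/C,C]$. Fix $\|r\|\le\varepsilon$, and pad $\alpha=K_0^{-1}r$ with zeros at the test inputs.

For $\|\Delta\|=O(\varepsilon)$, put

$$E=\Delta-J^\top\alpha,\qquad e=u-d,\qquad\mathcal L(\Delta)=c^\top\rho-\tfrac12\|E\|^2+\alpha^\top Q(\Delta,v).$$

Pairing the second identity of (2) with $\alpha$ shows that

$$\|\Delta\|^2=R_0(r)-2\mathcal L(\Delta)\quad\text{whenever }\Delta\text{ interpolates.} \tag{10}$$

The weights have bounded operator norms, so $\|u\|+\|v\|=O(\varepsilon)$. Hence the last hidden features at $\theta_0+\Delta$ still have a Gram matrix bounded below, and (2) gives

$$e=HE+T\rho+O(\varepsilon^2). \tag{11}$$

By (4), $\rho(h,d)$ has thin support, so its norm is $\tilde O(\varepsilon^{3/2})$. In each layer, $\|\rho^\ell\|\le\|\rho(h,d)\|+2\|e^\ell\|$, and $T$ maps each layer only to later ones. Put $a=\|E\|+\varepsilon^{3/2}$. Induction over layers in (11) gives the first bound below:

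$$\|e\|+\|\rho\|=\tilde O(a),\qquad|F|=m\tilde O(a^{2/3}),\qquad Q(\Delta,v)=\tilde O(\varepsilon a). \tag{12}$$

The second bound follows from (4). The third follows from Lemma 4(d) and bilinearity, since $v-Gd=Ge+\rho$.

**Lemma 7.** *Suppose $\Delta=J^\top\alpha+H^\top w+\tilde O(\varepsilon^2)$, where $w$ is supported on a thin subset of $S\cup F$ and $|w_s|\le C\varepsilon|b_s|$. For $s\in S$, put $\rho_s^*=\rho(h_s,d_s+\kappa_sw_s)$. Then*

$$\mathcal L(\Delta)=\sum_{s\in S}\big(c_s\rho_s^*-\tfrac12\kappa_sw_s^2\big)+\tilde O(\varepsilon^{7/2}), \tag{13}$$

$$B^\top\rho+D^\top w=B_S^\top\rho^*+D_S^\top w_S+\tilde O(\varepsilon^{5/2})=\tilde O(\varepsilon^2). \tag{14}$$

*Proof.* Lemma 4(c) gives $\|w\|=\tilde O(\varepsilon^{3/2})$. Thus $a=\tilde O(\varepsilon^{3/2})$ in (12), and $F$ is thin. Applying Lemma 4(c) to (11) gives

$$\|(e-\Theta^\circ w)_{S\cup F}\|=\tilde O(\varepsilon^2). \tag{15}$$

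Consider a site $s\in F\setminus S$ on a non-exceptional neuron. It has $|u_s|>\tau$, whereas $|d_s|+|(\Theta^\circ w)_s|\le C\varepsilon\lambda\le\tau/2$. By (15), there are at most $\tilde O(\varepsilon^4)/\tau^2=m\tilde O(\varepsilon^2)$ such sites. Hence $F\setminus S$ is negligible, and $\|w_{F\setminus S}\|=\tilde O(\varepsilon^2)$.

Since $\Theta^\circ_{S,S}=\mathrm{diag}(\kappa_s)$, equation (15) now gives $\|\rho_S-\rho^*\|=\tilde O(\varepsilon^2)$. Also,

$$\|E\|^2=w_S^\top\Theta_{S,S}w_S+\tilde O(\varepsilon^{7/2})=\sum_{s\in S}\kappa_sw_s^2+\tilde O(\varepsilon^{7/2}).$$

The matrices $B$ and $D$ have norm $\tilde O(\varepsilon^{1/2})$ on $S$ and $\tilde O(\varepsilon)$ on $F\setminus S$. This gives $B^\top\rho=B_S^\top\rho^*+\tilde O(\varepsilon^{5/2})$ and then (14). Finally, $c^\top\rho=\alpha^\top B^\top\rho$ and $\alpha^\top Q=\tilde O(\varepsilon^{7/2})$, which gives (13). ∎

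### A.5 Proof of Theorem 1

*An interpolant with the claimed cost.* For $s\in S$, choose $w_s$ so that $d_s+\kappa_sw_s$ solves the scalar problem in $V(\alpha)$. Put $w=0$ elsewhere. Lemma 5 gives $|w_s|\le2|c_s|$. By (2), (12) and (14), the displacement $J^\top\alpha+H^\top w$ misses the labels by $\tilde O(\varepsilon^2)$.

A change of size $\tilde O(\varepsilon^2)$ in the readout removes this error exactly. Lemma 7 applies to the corrected displacement with the same $w$, so (10) gives

$$R(r)\le R_0(r)-2V(\alpha)+\tilde O(\varepsilon^{7/2}). \tag{16}$$

*Minimizers are close to the linearized solution.* The feasible set is closed and nonempty, so minimizers exist. Let $\Delta$ be any of them. By (10), (16) and Lemma 6, we have $\|\Delta\|=O(\varepsilon)$ and $\mathcal L(\Delta)\ge-C\varepsilon^3$.

By (12) and Lemma 4(c), $|c^\top\rho|\le\|c_F\|\|\rho\|=\tilde O(\varepsilon a^{4/3})$. The definition of $\mathcal L$ then gives

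$$a^2=\tilde O(\varepsilon a^{4/3}+\varepsilon^2a+\varepsilon^3)=\tilde O(\varepsilon a^{4/3}),$$

where we used $a\ge\varepsilon^{3/2}$. Thus $E$, $e$ and $\rho$ are all $\tilde O(\varepsilon^{3/2})$, and $F$ is thin.

*Generalized gradients at a minimizer.* Call a diagonal matrix $\hat G$ with entries in $\{\mu\pm\nu\}$ *admissible* if $\sigma(h+u)=\hat G(h+u)$. Then $\hat G-G$ is supported on $F$. At every point near $\Delta$, the network agrees with one of the finitely many polynomial networks whose gates are frozen at an admissible $\hat G$. Locally Lipschitz functions have equal gradients almost everywhere on the set where they agree. So each generalized gradient at $\Delta$ is a convex combination of gradients of these frozen networks.

A frozen network satisfies (2) with $\rho=(\hat G-G)(h+u)$. Differentiate in a direction $\phi$ with $\|\phi\|=O(1)$, and denote derivatives by dots. Then $\|\dot u\|=O(1)$, $\dot\rho=(\hat G-G)\dot u$, and

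$$\dot u=H\phi+T\dot\rho+O(\varepsilon),\qquad\|(\dot u-H\phi)_F\|\le\tilde O(\varepsilon^{1/2})\|\dot u_F\|+O(\varepsilon). \tag{17}$$

The outputs satisfy

$$\dot f-J\phi-B^\top(\hat G-G)H\phi=B^\top(\hat G-G)(\dot u-H\phi)+Q(\phi,v)+Q(\Delta,\dot v). \tag{18}$$

By (17) and Lemma 4(c), the right side is $\tilde O(\varepsilon)$.

We need a better bound when $\phi=J_k^\top$ for some $k\le n$. In that case $H\phi=D_{:k}$ has norm $\tilde O(\varepsilon^{1/2})$ on $F$. Then (17) gives, in turn,

$$\|\dot u_F\|=\tilde O(\varepsilon^{1/2}),\qquad\|(\dot u-H\phi)_F\|=\tilde O(\varepsilon),\qquad\dot v=GD_{:k}+\tilde O(\varepsilon^{1/2}).$$

Recall that $v=GD\alpha+\tilde O(\varepsilon^{3/2})$ and $\Delta=J^\top\alpha+\tilde O(\varepsilon^{3/2})$. Lemma 4(d) now shows that the right side of (18) is $\tilde O(\varepsilon^{3/2})$ for this $\phi$.

*Minimizers satisfy the hypothesis of Lemma 7.* Apply the multiplier rule. The readout block of every generalized gradient of the $i$-th output is the last hidden feature vector of $x_i$. These vectors have a Gram matrix bounded below. Hence $a_0\ne0$, and the multipliers $\hat\alpha_i=a_i/a_0$ are $O(\varepsilon)$. Pad $\hat\alpha$ with zeros. Our two bounds on (18) are preserved by convex combinations, so

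$$\Delta=J^\top\hat\alpha+H^\top w+\xi,\qquad\|\xi\|=\tilde O(\varepsilon^2),\qquad\|J\xi\|=\tilde O(\varepsilon^{5/2}),$$

where $w$ is supported on $F$ and $|w_s|\le C\varepsilon|b_s|$. Substituting into (2) gives

$$f_{\theta_0+\Delta}-f_{\theta_0}=JJ^\top\hat\alpha+\chi+\tilde O(\varepsilon^{5/2}),\qquad\chi=B^\top\rho+D^\top w. \tag{19}$$

Since $F$ is thin, $\chi=\tilde O(\varepsilon^2)$. The training coordinates of (19) then give $\hat\alpha=\alpha+\tilde O(\varepsilon^2)$, so Lemma 7 applies to $\Delta$.

The sum in (13) is at most $V(\alpha)$. By (10), the reverse of inequality (16) therefore holds as well, and Lemma 6 gives the stated expansion. When $\|r\|\ge\varepsilon/2$, the cubic term is at least $\varepsilon^3/C$, while $R_0(r)\le C\varepsilon^2$. This proves the last assertion. ∎

### A.6 Proof of Theorem 2

Keep the minimizer $\Delta$ and its vectors $w$, $\rho^*$ and $\chi$. We have shown that the sum in (13) equals $V(\alpha)+\tilde O(\varepsilon^{7/2})$.

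Let $\eta\in\mathbb R^n$ with $\|\eta\|\le\varepsilon$. Use $d_s+\kappa_sw_s$ as a trial point in each scalar problem defining $V(\alpha+\eta)$. With (14), this gives

$$\begin{aligned}V(\alpha+\eta)&\ge\sum_{s\in S}\Big[(c_s+(B\eta)_s)\rho_s^*-\frac{(\kappa_sw_s-(D\eta)_s)^2}{2\kappa_s}\Big]\\&=V(\alpha)+\eta^\top\chi+\tilde O(\varepsilon\|\eta\|^2+\varepsilon^{7/2}).\end{aligned}$$

On the other hand, Lemma 6 and Taylor's theorem give

$$V(\alpha+\eta)=V(\alpha)-\gamma\,\eta^\top(|\alpha|\odot\alpha)+\tilde O(\varepsilon\|\eta\|^2+\varepsilon^{7/2}).$$

Comparing these over all $\eta$ of norm $\varepsilon^{5/4}$ yields

$$\chi=-\gamma|\alpha|\odot\alpha+\tilde O(\varepsilon^{9/4}).$$

The training coordinates of (19) now give $\hat\alpha=K_0^{-1}(r+\gamma|\alpha|\odot\alpha)+\tilde O(\varepsilon^{9/4})$. Since $\alpha$ vanishes at the test inputs, the test coordinates give

$$f_{\theta_0+\Delta}(x)-f_{\theta_0}(x)=k_0(x)^\top K_0^{-1}(r+\gamma|\alpha|\odot\alpha)+\tilde O(\varepsilon^{9/4}).$$

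By the Neumann series, this agrees with the stated formula up to $O(\varepsilon^3)$. ∎

### A.7 Proof of Proposition 3

*Part 1.* By Lemma 4(a), if $\|\Delta\|\le1$, then $f_{\theta_0+\Delta}-f_{\theta_0}$ is $\Lambda$-Lipschitz in $x$, where $\Lambda=2^{1+L/2}4^{L+1}$. Take $r=\Lambda\varphi(1,-1)$. Since $\|x_1-x_2\|\le\varphi$, no such $\Delta$ interpolates, so $R(r)\ge1$.

Next, $K_0=\sum_{\ell=1}^{L+1}\Pi^\ell\odot\Sigma^{\ell-1}+O(\beta)$ on the training inputs. Each summand is a correlation matrix. The off-diagonal entry of the first is at most $\dot\Sigma^1_{12}=1-2\nu^2\varphi/\pi$. Hence $(1,-1)$ is an eigenvector of the sum, with eigenvalue at least $2\nu^2\varphi/\pi$. For large $m$ this gives $R_0(r)\le2\pi\Lambda^2\varphi/\nu^2$.

*Part 2.* Put $t=\|r\|^{1/(L+1)}\ge1$, and take $\Delta_\ell=(t-1)W_\ell P_{\ell-1}$ for $\ell\le L$. These matrices have rank at most $n$, so they cost $O(t^2)$. By homogeneity, they multiply each $z_i^L$ by $t^L$. A readout change of norm $O(1+\|r\|/t^L)=O(t)$ then interpolates.

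*Part 3.* With a zero readout, $f_{\theta_0}=0$ and $J_0$ has only a readout block. Moving only the readout therefore achieves the cost $R_0$, so $R\le R_0$. For fixed hidden weights and $t>0$, the least cost of fitting $tr$ is either infinite for all $t$ or affine in $t^2$. Its infimum over the hidden weights is concave in $t^2$. ∎
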